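\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,mdframed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{protocol}[theorem]{Protocol}
\newtheorem*{setting}{Setting}
\setlist[enumerate]{label=(\roman*),itemsep=0pt}

\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\adopt}{\beta\text{-}\mathsf{adopt}}
\newcommand{\explore}{(\beta,\gamma)\text{-}\mathsf{adopt}}

\title{Optimal Regret and Consensus for Simple Opinion Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

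\begin{document}
\maketitle

\begin{abstract}
We study $n$ memoryless agents who play a common $m$-armed bandit and hear from one random neighbor per round. For a simple imitation rule on the complete graph, Lazarsfeld and Alistarh stated a regret bound of $O(\log m+\log^3 n)$ and a consensus time of $O(\sqrt n\log n)$, assuming a constant reward gap $\Delta$ and $m=o(\log^{1.5}n)$.

We prove that the same rule, with a smaller adoption rate, has regret $O((\log m)/\Delta)$ and reaches consensus on the best action in $O((\log n)/\Delta^2)$ rounds whenever $m/\Delta\le n^{1-\Omega(1)}$. Both bounds are optimal, even among centralized algorithms. The smaller rate is necessary: we give a counterexample at the rate originally proposed. We extend the guarantees to general graphs, and show that from random initial actions, consensus takes $\operatorname{poly}(m,1/\Delta,\log n)$ rounds on \emph{every} connected regular graph, regardless of expansion. Finally, for adaptive adversarial rewards, we show that the minimax regret of a population is $\Theta(\min\{T,\sqrt{T\log m}+Tm/n\})$, and that a memoryless protocol attains it.
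\end{abstract}

\section{Introduction}

In a cooperative bandit problem, many agents face the same actions and communicate in order to learn which one is best. The weakest agents usually considered follow an \emph{opinion dynamics} in the GOSSIP model. Each one remembers only its current action, and revises it after looking at a single random neighbor. No such agent can estimate a mean reward, so whatever the population learns must be stored in the number of agents playing each action.

Celis et al.~\cite{CKV} and Lazarsfeld and Alistarh~\cite{LA} showed that these numbers evolve like the weights of a multiplicative weights algorithm. Both works couple the population to its infinite-population limit, with an error bound that grows exponentially in time. The resulting guarantees are restricted to few actions and to the complete graph, and they fall well short of those of a centralized learner.

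This paper removes those losses by analyzing the finite population directly. We first describe the model, which is that of~\cite{LA}.

\subsection{Problem Setting}

\begin{setting}
There are $m\ge2$ actions and $n$ agents, who are the vertices of a connected undirected graph $G$. Loops are allowed, and the complete graph has a loop at every vertex. Round $t=0,1,\dots$ has three steps:
\begin{enumerate}
\item Each agent plays an action. We write $p^t_j$ for the fraction of agents playing $j$.
\item A vector $g^t\in[0,\sigma]^m$ is drawn, where $\sigma\ge1$. All agents playing $j$ receive the same reward $g^t_j$.
\item Each agent learns the action and reward of one uniformly random neighbor.
\end{enumerate}
\end{setting}

A protocol is \emph{memoryless and time-independent} if each agent selects its next action by applying one fixed randomized rule to the two actions and two rewards it has just seen. Agents sample and randomize independently. Unless stated otherwise the start is \emph{balanced}: $m$ divides $n$, and each action is initially played by $n/m$ agents, placed arbitrarily in $G$.

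Let $\E_t$ denote expectation given the history through step (i) of round $t$. In particular, $\E_t$ averages over $g^t$. We assume $\mu^t:=\E_t[g^t]\in[0,1]^m$. With no further restriction the rewards are \emph{adversarial}, and $\mu^t$ may depend on $p^t$. They are \emph{stationary} if $\mu^t$ is a fixed vector $\mu$. In that case we number the actions, for the analysis only, so that $\mu_1>\mu_2\ge\dots\ge\mu_m$, and we set $\Delta:=\mu_1-\mu_2$.

\begin{definition}[Regret and consensus]
The \emph{population-level regret} is
\[
R(T):=\max_{j\in[m]}\sum_{t<T}\E\big[g^t_j-\langle p^t,g^t\rangle\big].
\]
For stationary rewards, let $r_t:=\mu_1-\langle p^t,\mu\rangle\in[0,1]$, so that $R(T)=\E\sum_{t<T}r_t$. The \emph{lifetime regret} is the random variable $\calR:=\sum_{t\ge0}r_t$. The \emph{consensus time} $\tau\le\infty$ is the first round from which $p^t_1=1$ forever.
\end{definition}

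\paragraph{Prior work in the GOSSIP model}
In the $\adopt$ protocol of~\cite{LA}, an agent copies its neighbor with probability $\beta$ times the neighbor's reward. The main theorems of that paper concern the complete graph, constant $\Delta$, $m=o(\log^{1.5}n)$ and $\beta=\min(1/4,1/\sigma)$. They state regret $O(\sigma\log m+\log^3n)$ and $\tau=O(\sqrt n\log n)$ with high probability. For adversarial rewards, the paper states regret $O(\sqrt{T\log m})$ for horizons $T<\frac12\log_5n$. We know of no later improvement.

Earlier, Celis et al.~\cite{CKV} obtained average regret $O(\delta)$ for stationary Bernoulli rewards with $m^{O(1/\delta^2)}$ agents. Su et al.~\cite{SZL} proved, in a related model on regular graphs, that the best action eventually prevails with probability tending to one. These works leave three questions:
\begin{center}
(Q1) \textit{What are the optimal regret and consensus time, and how large can $m$ be?}\\[2pt]
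(Q2) \textit{What can be guaranteed on graphs that are not complete?}\\[2pt]
(Q3) \textit{For how long can a memoryless population withstand an adversary?}
\end{center}
The range of $m$, (Q2) and (Q3) are the three open problems listed in~\cite[Section 3]{LA}.

\subsection{Our Contributions}

Our main result answers (Q1).

\begin{mdframed}
\textbf{Main Result (Informal; Theorem~\ref{thm:main}).}
\textit{On the complete graph, with stationary rewards and $m/\Delta\le n^{1-\Omega(1)}$, the $\adopt$ protocol with a suitable $\beta=\Theta(\Delta/\sigma)$ has:}
\begin{itemize}[itemsep=0pt]
\item \textbf{Optimal regret:} expected lifetime regret $O(\sigma(\log m)/\Delta)$ on an event of high probability, and the same bound on $R(T)$ for $T\le\operatorname{poly}(n)$.
\item \textbf{Optimal consensus time:} $\tau=O(\sigma(\log n)/\Delta^2)$ with high probability.
\end{itemize}
\end{mdframed}

Several remarks help to place this result.
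\begin{itemize}
\item In the regime of~\cite{LA}, the $\log^3n$ term disappears from the regret and the consensus time drops from $O(\sqrt n\log n)$ to $O(\log n)$. No algorithm has a better dependence on $m$, $n$, $\sigma$ or $\Delta$ (Proposition~\ref{prop:info}).

\item The rate $\beta=1/(\sigma\log n)$ needs no knowledge of the gap. For constant $\sigma$ and $\Delta$ it gives regret $O(\log n\log m)$ and consensus time $O(\log^2n)$ for all $m\le n/(4\log n)$. No rate allows a larger order of $m$ (Proposition~\ref{prop:range}).

\item Our rate differs from that of~\cite{LA} for a reason. With $\beta=1/4$ and two Bernoulli actions of means $0.505$ and $0.5$, the protocol fails with probability at least $0.18$ for every even $n$ (Proposition~\ref{prop:rate}). Hence the stationary theorems of~\cite{LA} do not hold as stated. The argument in their Section 7.1 uses concentration of $p^{t+1}$ around its mean \emph{given} $g^t$ as if it were concentration around its mean \emph{averaged over} $g^t$. Since rewards are shared, their noise does not vanish as $n$ grows.
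\end{itemize}

We also answer (Q2) and (Q3).

\begin{mdframed}
\textbf{General graphs (Theorems~\ref{thm:graph} and~\ref{thm:random}).}
Fix $\sigma$ and $\Delta$. On a regular graph of conductance $\Phi$, the bounds above become $O((\log m)/\Phi)$ and $O((\log n)/\Phi)$. If the initial actions are random, then consensus takes $O(m^3\log^3n)$ rounds on every connected regular graph.

\smallskip\noindent
\textbf{Adversarial rewards (Theorem~\ref{thm:adv}).}
On the complete graph, a memoryless and time-independent protocol has regret $O(\min\{T,\sqrt{\sigma T\log m}+Tm/n\})$. No algorithm does better.
\end{mdframed}

Thus, from a random start, even a cycle of $n$ agents agrees on the best of a few actions in polylogarithmic time. Against an adversary, the horizon over which regret $O(\sqrt{T\log m})$ is achieved grows from $O(\log n)$ to order $(n/m)^2\log m$, which is the limit.

\paragraph{Summary of techniques}
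We track the number of agents on a given action, plus a small offset. A negative power of this quantity yields a supermartingale that controls survival, regret and consensus time together. Its logarithm handles adversarial rewards. For graphs with poor expansion we use a different tool, a one-sided duality between the population and a Markov chain on small sets of agents.

\paragraph{Structure of paper}
Section~\ref{sec:related} covers further related work. Section~\ref{sec:overview} states the results and explains the arguments, and Section~\ref{sec:discussion} lists what remains open. Sections~\ref{sec:framework}--\ref{sec:adv} contain the proofs.

\subsection{Other Related Work}\label{sec:related}

\paragraph{Biased voter models}
With deterministic rewards, $\adopt$ is a biased voter model. Berenbrink et al.~\cite{BGKM} proved consensus in $O((\log n)/\Phi)$ rounds on regular graphs when the preferred opinion is adopted with probability $1$, every other opinion is adopted with probability at most $1-\Omega(1)$, and $\Omega(\log n)$ agents start with the preferred opinion. This is the closest precedent for our conductance bound. Their adoption probabilities are fixed, whereas ours fluctuate for all agents at once. The effect of fluctuating selection on logarithmic growth is classical in population genetics~\cite{Gil}.

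\paragraph{Prediction with expert advice}
For a centralized learner and $\sigma=1$, regret $O((\log m)/\Delta)$ is known~\cite{GSE} and optimal~\cite{MG}. From this literature we borrow the second-order analysis of linear weight updates~\cite{CMS}, and the idea of absorbing the second-order term into the gap~\cite{GSE,KGE}. The uniform exploration in our adversarial protocol appears in~\cite{CKV} and resembles Fixed Share~\cite{HW}. Our contribution there is the sharp dependence on the population size.

\paragraph{Duality}
The product-form duality function of Section~\ref{sec:random} is adapted from the known self-duality of the continuous-time biased voter model; see Sudbury and Lloyd~\cite{SL} for this family of dualities. We prove an inequality version that tolerates synchronous updates, many actions and shared reward noise.

\section{Technical Overview}\label{sec:overview}

\paragraph{Notation}
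Logarithms are natural, and ``with high probability'' (w.h.p.) means with probability $1-n^{-\Omega(1)}$. Let $d_u$ be the number of neighbors of $u$, and set $\kappa:=d_{\max}/d_{\min}\le n$ and $w_u:=d_u/d_{\max}\in[1/\kappa,1]$. Write $e(S,S')$ for the number of edges between disjoint sets, and $\vol(S):=\sum_{u\in S}d_u$. We use the conductance
\[
\Phi:=\min_{\emptyset\ne S\subsetneq[n]}\frac{e(S,S^c)\vol([n])}{\vol(S)\vol(S^c)},
\]
which is within a factor $2$ of the usual one. The complete graph has $\kappa=\Phi=1$.

\subsection{Adoption With and Without Exploration}

\begin{protocol}
Let $\beta>0$ and $\gamma\ge0$ satisfy $\beta\sigma+\gamma\le1$. Under $\explore$, an agent whose sampled neighbor played $k$ moves to $k$ with probability $\beta g^t_k$, moves to a uniformly random action with probability $\gamma$, and otherwise keeps its action. The case $\gamma=0$ is the $\adopt$ protocol of~\cite{LA}.
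\end{protocol}

These protocols are memoryless and time-independent. Under $\adopt$, consensus is absorbing.

\subsection{Analysis Framework}\label{sec:overview:framework}

Consider $\adopt$ with stationary rewards. Let $S^j_t$ be the set of agents playing $j$ in round $t$, and let $S_t:=S^1_t$. Define
\[
X_t:=\sum_{u\in S_t}w_u,\qquad
B_{t,j}:=\frac{e(S_t,S^j_t)}{d_{\max}},\qquad
B_t:=\sum_{j\ne1}B_{t,j},\qquad
D_t:=\sum_{j\ne1}B_{t,j}(\mu_1-\mu_j).
\]
Then $B_t\le X_t$ and $D_t\ge\Delta B_t$. We will see that $X_t$ has drift $\beta D_t$.

Two sources of noise oppose this drift. Neighbor sampling contributes variance $O(\beta B_t)$, and the shared rewards contribute $O(\beta^2\sigma B_t^2)$. A small $\beta$ controls the second source, and an offset $b$ in the potential controls the first.

\begin{proposition}\label{prop:super}
Let $0<\beta\le\Delta/(140\sigma)$. Set $\theta:=\Delta/(140\sigma\beta)\ge1$, $b:=1/(\beta\sigma)$ and $U_t:=X_t+b$. Then
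\[
M_t:=\bigg(\frac{U_0}{U_t}\exp\Big(\frac\beta2\sum_{s<t}\frac{D_s}{U_s}\Big)\bigg)^{\theta}
\]
is a nonnegative supermartingale with $M_0=1$.
\end{proposition}

\subsection{Main Result: Optimal Regret and Consensus Time}

\begin{theorem}\label{thm:main}
Run $\adopt$ on the complete graph with stationary rewards and $0<\beta\le\Delta/(140\sigma)$. Let $\theta:=\Delta/(140\sigma\beta)$, and suppose $\eps:=\big(2m/(\beta\sigma n)\big)^\theta<1$. Then:
\begin{enumerate}
\item There is an event $\calG$ with $\Pr[\calG]\ge1-\eps$ and $\E[\calR\1_\calG]\le\frac4\beta(1+\log m)$.
\item For each $\delta\in[\eps,1)$, with probability at least $1-\delta$ we have $\calR\le\frac4\beta\big(\log m+\frac1\theta\log\frac1\delta\big)$.
\item For every $t$, $\Pr[\tau>t]\le\eps+n^6e^{-\beta\Delta t}$.
\end{enumerate}
\end{theorem}

\paragraph{Proof sketch}
A maximal inequality bounds $M_t$ at all times at once. This keeps $X_t$ above $b$ and bounds $\sum_tD_t/X_t$. On the complete graph that sum is exactly the lifetime regret. The same bound forces the number of agents on inferior actions to decay geometrically.

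\medskip
Since $R(T)\le\E[\calR\1_\calG]+\eps T$, substituting two choices of $\beta$ gives the following.

\begin{corollary}
Run $\adopt$ on the complete graph with stationary rewards.
\begin{enumerate}
\item Fix constants $c>0$ and $\theta\ge1$. If $m/\Delta\le n^{1-c}$ and $\beta=\Delta/(140\sigma\theta)$, then $\eps=O(n^{-c\theta})$. Hence $R(T)=O(\sigma(\log m)/\Delta)$ for all $T\le n^{c\theta}$, and $\tau=O(\sigma(\log n)/\Delta^2)$ w.h.p.
\item Fix $\sigma$ and $\Delta$. If $m\le n/(4\log n)$, $\beta=1/(\sigma\log n)$ and $n$ is large, then $\eps\le2^{-\theta}=n^{-\Omega(1)}$. Hence $\calR\le4\sigma\log n\log(2m)$ and $\tau=O(\log^2n)$ w.h.p.
\end{enumerate}
\end{corollary}

\paragraph{Lower bounds}
The first lower bound shows that, for constant $\theta$, all three parts of Theorem~\ref{thm:main} have the optimal order. Its proof is a standard change of measure, in the spirit of the expected-regret bound of~\cite{MG}.

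\begin{proposition}\label{prop:info}
Let $0<\Delta\le1/4$ and $0<\delta\le1/8$, and let $T$ be an integer with $1\le T\le\sigma\log(m/\delta)/(25\Delta^2)$. For every algorithm, even a centralized one that sees all past rewards, there is a stationary instance with gap $\Delta$ on which, with probability greater than $\delta$, both $\sum_{t<T}r_t\ge\Delta T/2$ and $\tau\ge T/2$.
\end{proposition}

The next two concern the complete graph and independent Bernoulli rewards.

\begin{proposition}\label{prop:range}
If $\mu=(\frac12,\frac14,\dots,\frac14)$, then $\adopt$ has $\Pr[\tau=\infty]\ge\frac34\cdot4^{-n/m}$ for every $\beta\in(0,1]$. Thus consensus w.h.p.\ requires $m=O(n/\log n)$.
\end{proposition}

\begin{proposition}\label{prop:rate}
Let $m=2$ and let $n$ be even.
\begin{enumerate}
\item For $\mu=(0.505,0.5)$ and $\adopt$ with $\beta=1/4$, with probability at least $0.18$ we have $p^t_1\le3/4$ for all $t$. On this event $\tau=\infty$ and the regret grows linearly.
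\item Let $0<\Delta\le1/4$. Suppose a memoryless and time-independent protocol reaches best-action consensus with probability at least $0.82$ for both mean vectors $(\frac12+\Delta,\frac12)$ and $(\frac12,\frac12+\Delta)$. Then on the deterministic instance $g^t=(1,0)$ it has $R(T)\ge\frac14\min\{T,1/(192\Delta)\}$.
\end{enumerate}
\end{proposition}

By part (ii), every memoryless protocol that can resolve a gap $\Delta$ pays regret $\Omega(1/\Delta)$ even when the true gap is $1$. Optimal regret therefore requires tuning to the gap.

\subsection{General Communication Graphs}

\begin{theorem}\label{thm:graph}
Theorem~\ref{thm:main} holds on every connected graph after three changes: replace $m$ by $\kappa m$ in $\eps$ and in the bounds; multiply the bounds in (i) and (ii) by $\kappa(\mu_1-\mu_m)/(\Delta\Phi)$; and replace $e^{-\beta\Delta t}$ by $e^{-\beta\Delta\Phi t}$ in (iii).
\end{theorem}

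For arbitrary placements, $\adopt$ must depend on $\Phi$. On a cycle where each action starts on an arc, the best action gains at most two agents per round, so $\tau=\Omega(n)$. This obstacle disappears when agents choose their first actions at random.

\begin{theorem}\label{thm:random}
Let $G$ be any connected graph, let the rewards be stationary, and let the initial actions be independent and uniform on $[m]$. Suppose $K_0:=\lceil64\kappa m(\log n)/\Delta\rceil<n$, and run $\adopt$ with $\beta=1/(2\sigma\kappa K_0)$. Then with probability $1-O(1/n)$,
\[
\tau=O\big(\sigma\kappa^5m^3\Delta^{-4}\log^3n\big).
\]
Moreover, for fixed $m,\kappa,\sigma,\Delta$, we have $R(T)=O(\log n+T/n)$ for all $T$.
\end{theorem}

\paragraph{Proof sketch}
We bound the probability that a given agent $u$ plays an inferior action in terms of an auxiliary random set started from $\{u\}$. This set either dies out or grows, and it only needs to reach size $K_0$. Sets of that size have an adequate boundary in every connected graph, so large bottlenecks never enter the analysis.

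\subsection{Minimax Regret for Adversarial Rewards}

Under $\adopt$, an adversary can drive an action extinct and then make it the best one. We prevent this with an exploration rate of order $\beta m/n$, which is just enough to cancel the sampling noise in a logarithmic potential.

\begin{theorem}\label{thm:adv}
Consider adversarial rewards on the complete graph.
\begin{enumerate}
\item If $n\ge80m$, $\beta\le1/(160\sigma)$ and $\gamma=80\beta m/n$, then for every $T$ the $\explore$ protocol has
\[
R(T)\le\frac{\log m}{\beta}+69\beta\sigma T+\frac{80\,Tm}{n}.
\]
\item For every $T\ge1$, the minimax value of $R(T)$ is $\Theta\big(\min\{T,\sqrt{\sigma T\log m}+Tm/n\}\big)$. This holds over memoryless and time-independent protocols, and also over centralized algorithms that assign one action to each agent in each round.
\end{enumerate}
\end{theorem}

\section{Discussion and Open Problems}\label{sec:discussion}

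On the complete graph, a suitably tuned memoryless population learns as well as a centrally controlled one. The tuning differs between the two reward settings, and several questions remain.
\begin{itemize}[itemsep=0pt]
\item We do not claim that Theorems~\ref{thm:graph} and~\ref{thm:random} are tight. Can the factor $(\mu_1-\mu_m)/\Delta$ be removed from the first, and the powers of $m$ and $\log n$ lowered in the second?
\item The lower bound $\Omega(Tm/n)$ uses an adversary that sees $p^t$. What can memoryless protocols achieve against an oblivious adversary?
\item What is the adversarial regret on sparse graphs?
\end{itemize}

\section{Details on the Analysis Framework}\label{sec:framework}

For $z>-1$ let $\Psi_k(z):=z^2\max\{1,(1+z)^{-k}\}$. Taylor's theorem gives, for $\theta\ge1$,
\begin{equation}\label{eq:taylor}
(1+z)^{-\theta}\le1-\theta z+\theta^2\Psi_{\theta+2}(z),
\qquad
\log(1+z)\ge z-\tfrac12\Psi_2(z).
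\end{equation}
The following lemma bounds these remainders. It accounts for the possibility that almost all agents abandon an action in a single round.

\begin{lemma}\label{lem:rem}
Let $(\xi_u)_{u\in[n]}$ be independent Bernoulli variables, and let $S\subseteq[n]$. Put
\[
X:=\sum_{u\in S}w_u,\qquad J_+:=\sum_{u\notin S}w_u\xi_u,\qquad J_-:=\sum_{u\in S}w_u\xi_u,\qquad\lambda_\pm:=\E J_\pm .
\]
Let $b\ge k\ge2$ and $U:=X+b$, and assume $\lambda_-\le U/(2k)$. Then $z:=(J_+-J_-)/U$ satisfies
\[
\E\Psi_k(z)\le\frac{\lambda_++\lambda_+^2+34(\lambda_-+\lambda_-^2)}{U^2}.
\]
\end{lemma}

\begin{proof}
Considering the two signs of $z$ separately gives
\[
U^2\Psi_k(z)\le J_+^2+J_-^2(1-J_-/U)^{-k}.
\]
By independence and $w_u\le1$, we have $\E J_\pm^2\le\lambda_\pm+\lambda_\pm^2$.

The function $x\mapsto-k\log(1-x/U)$ is at most $\log4$ on $[0,U/k]$, because $(1-1/k)^{-k}\le4$. On $[0,X]$ its derivative is $k/(U-x)\le k/b\le1$. Since $J_-\le X$, it follows that
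\[
(1-J_-/U)^{-k}\le4\big(1+e^{J_--U/k}\big).
\]
For distinct $u,v\in S$, independence gives
\[
\E[\xi_ue^{J_-}]\le e\,\E\xi_u\,\E e^{J_-},\qquad
\E[\xi_u\xi_ve^{J_-}]\le e^2\,\E\xi_u\,\E\xi_v\,\E e^{J_-}.
\]
Expanding the square, $\E[J_-^2e^{J_-}]\le e^2(\lambda_-+\lambda_-^2)\E e^{J_-}$. Also $\E e^{J_-}\le e^{(e-1)\lambda_-}\le e^{U/k}$. Therefore
\[
\E\big[J_-^2(1-J_-/U)^{-k}\big]\le4(1+e^2)(\lambda_-+\lambda_-^2)\le34(\lambda_-+\lambda_-^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:super}]
Condition on the history and on $g^t$. Let $\xi_u$ indicate that agent $u$ joins or leaves action $1$ in this step. These indicators are independent. In the notation of Lemma~\ref{lem:rem} with $S=S_t$, we have $U_{t+1}/U_t=1+z$. Since $w_u/d_u=1/d_{\max}$,
\begin{equation}\label{eq:rates}
\lambda_+=\beta g^t_1B_t,\qquad\lambda_-=\beta\sum_{j\ne1}g^t_jB_{t,j}.
\end{equation}
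Both are at most $\beta\sigma B_t\le U_t/b$. As $b=140\theta/\Delta\ge2(\theta+2)$, the lemma applies with $k=\theta+2$.

Now average over $g^t$. By \eqref{eq:rates},
\begin{equation}\label{eq:drift}
\E_t[X_{t+1}-X_t]=\beta D_t.
\end{equation}
Moreover $\E_t\lambda_\pm\le\beta B_t$ and $U_t\ge b$, so
\[
\E_t[\lambda_\pm+\lambda_\pm^2]\le\beta B_t(1+U_t/b)\le2\beta^2\sigma B_tU_t.
\]
The lemma then gives
\[
\E_t\Psi_{\theta+2}(z)\le\frac{70\beta^2\sigma B_t}{U_t}=\frac{\beta\Delta B_t}{2\theta U_t}\le\frac{\beta D_t}{2\theta U_t}.
\]
Combining this with \eqref{eq:taylor} and \eqref{eq:drift},
\[
\E_t\big[(U_t/U_{t+1})^\theta\big]\le1-\frac{\theta\beta D_t}{2U_t}\le\exp\Big(-\frac{\theta\beta D_t}{2U_t}\Big).
\]
This is the inequality $\E_tM_{t+1}\le M_t$.
\end{proof}

\section{Proof of the Stationary Regret and Consensus Bounds}

We prove Theorems~\ref{thm:main} and~\ref{thm:graph} together, with $\eps=(2b\kappa m/n)^\theta$. Let $N:=\sum_uw_u\le n$ and $Y_t:=N-X_t$. The balanced start and the definition of $\Phi$ give
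\begin{equation}\label{eq:cond}
X_0\ge\frac{n}{\kappa m},\qquad D_t\ge\Delta B_t\ge\Delta\Phi\,\frac{X_tY_t}{N}.
\end{equation}

\subsection{Survival of the Best Action}

Ville's inequality states that a nonnegative supermartingale started at $1$ ever exceeds $x$ with probability at most $1/x$. Hence $\Lambda:=\sup_tM_t^{1/\theta}\ge1$ satisfies
\begin{equation}\label{eq:ville}
\Pr[\Lambda>a]\le a^{-\theta}\quad(a\ge1),\qquad\text{and so}\qquad\E\log\Lambda\le1/\theta\le1.
\end{equation}
Let $\calG:=\{\Lambda\le n/(2b\kappa m)\}$, which has probability at least $1-\eps$.

On $\calG$ we have $U_t\ge U_0/\Lambda\ge2b$ for all $t$. Thus $X_t\ge b$ and $U_t\le2X_t$. Also $U_t/U_0\le N/X_0\le\kappa m$. Taking logarithms in $M_t^{1/\theta}\le\Lambda$ and letting $t\to\infty$, we obtain
\begin{equation}\label{eq:budget}
\sum_{s\ge0}\frac{D_s}{X_s}\le2\sum_{s\ge0}\frac{D_s}{U_s}\le\frac4\beta\log(\Lambda\kappa m)\le\frac4\beta\log n\qquad\text{on }\calG.
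\end{equation}

\subsection{Regret}

On the complete graph, $B_{t,j}=X_tp^t_j$, so $r_t=D_t/X_t$ on $\calG$. On a general graph, $|S_t^c|\le\kappa Y_t$, and \eqref{eq:cond} gives
\[
r_t\le(\mu_1-\mu_m)\frac{\kappa Y_t}{N}\le\frac{\kappa(\mu_1-\mu_m)}{\Delta\Phi}\cdot\frac{D_t}{X_t}.
\]
Part (i) of both theorems follows by taking expectations in the bound $\frac4\beta\log(\Lambda\kappa m)$ of \eqref{eq:budget} and using \eqref{eq:ville}. Part (ii) follows from the same bound on the event $\{\Lambda\le\delta^{-1/\theta}\}$. This event is contained in $\calG$ and has probability at least $1-\delta$.

\subsection{Consensus Time}

By \eqref{eq:drift}, $\E_tY_{t+1}=Y_t-\beta D_t$. With the convention $0/0=0$, the process
\[
Z_t:=Y_t\exp\Big(\beta\sum_{s<t}\frac{D_s}{Y_s}\Big)
\]
is therefore a nonnegative supermartingale, and $\E Z_t\le n$.

On $\calG\cap\{\tau>t\}$ we have $X_s>0$ and $Y_s\ge1/\kappa\ge1/n$ for all $s\le t$. By \eqref{eq:cond},
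\[
\frac{D_s}{X_s}+\frac{D_s}{Y_s}=\frac{D_sN}{X_sY_s}\ge\Delta\Phi .
\]
Together with \eqref{eq:budget}, this shows that $Z_t\ge n^{-5}e^{\beta\Delta\Phi t}$ on that event. Markov's inequality gives $\Pr[\calG\cap\{\tau>t\}]\le n^6e^{-\beta\Delta\Phi t}$, which proves part (iii) of both theorems. \qed

\section{Details on Graphs Without Expansion}\label{sec:random}

Theorem~\ref{thm:random} follows from an estimate for a single agent.

\begin{lemma}\label{lem:local}
Run $\adopt$ with stationary rewards and independent uniform initial actions. Let $K$ be an integer with $2\le K<n$ and $\beta\sigma\kappa K\le1/2$. Then for every agent $u$ and every $t$,
\[
\Pr[u\notin S_t]\le\frac{8\kappa}{\Delta}\big(e^{-\rho t}+2t\zeta\big),
\quad\text{where}\quad
\rho:=\frac{\beta\Delta^2}{256\,m\kappa^2K},\quad
\zeta:=\beta\kappa Ke^{-\Delta K/(8\kappa m)}.
\]
\end{lemma}

Fix such a $K$ for the next two subsections.

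\subsection{A One-Sided Duality}

Let $q:=\Delta/(8\mu_1)\in[\Delta/8,1/8]$, $q_u:=qw_u$ and $\bar\mu:=(1-4q)\mu_1$. Note that $\mu_2=(1-8q)\mu_1$. Write $W(u,S)$ for the fraction of the neighbors of $u$ that lie in $S$. For $S,A\subseteq[n]$, define
\[
H(S,A):=\prod_{u\in S\cap A}(1-q_u),\qquad
\calE(S,A):=\sum_{u\in A\cap S}q_uW(u,S^c)-\sum_{u\in A\setminus S}q_uW(u,S).
\]
Since $q_u/d_u=q/d_{\max}$, grouping terms by edges gives
\begin{equation}\label{eq:sym}
\calE(S,A)=\frac{q}{d_{\max}}\sum_{\{u,v\}\in E(G)}\big(\1_S(u)-\1_S(v)\big)\big(\1_A(u)-\1_A(v)\big)=\calE(A,S).
\end{equation}

From a set $A$ with $|A|\le K$, let the Markov kernel $\widetilde P$ make at most one of the following moves:
\begin{itemize}[itemsep=0pt]
\item add $v\notin A$, with probability $\beta\bar\mu\,W(v,A)$;
\item delete $u\in A$, with probability $\beta\bar\mu\,(1-q_u)W(u,A^c)$.
\end{itemize}
Additions have total probability at most $\beta\kappa K\le1/2$, and deletions at most $\beta K\le1/2$, so $\widetilde P$ is well defined. Let $P$ be the same kernel with additions suppressed when $|A|=K$. It defines a Markov chain on sets of size at most $K$, in which $\emptyset$ is absorbing. If $F\ge0$ is non-increasing under inclusion, then
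\begin{equation}\label{eq:cap}
0\le PF(A)-\widetilde PF(A)\le\beta\kappa K\,F(A)\,\1\{|A|=K\}.
\end{equation}

\begin{lemma}\label{lem:dual}
Let $f_t(A):=\E H(S_t,A)$. Then $f_t\le P^tf_0$ on sets of size at most $K$.
\end{lemma}

\begin{proof}
Fix $A$ with $|A|\le K$, and write $S=S_t$. Given the history and $g^t$, let $\alpha_u\le\beta\sigma$ be the probability that $u$ joins or leaves action $1$. By independence, the conditional mean of $H(S_{t+1},A)/H(S,A)$ is
\[
\prod_{u\in A\cap S}\Big(1+\frac{q_u\alpha_u}{1-q_u}\Big)\prod_{u\in A\setminus S}(1-q_u\alpha_u)\le e^{x-y},
\]
where $x:=\frac1{1-q}\sum_{u\in A\cap S}q_u\alpha_u$ and $y:=\sum_{u\in A\setminus S}q_u\alpha_u$. Since $\beta\sigma K\le1/2$, both $x$ and $y$ lie in $[0,q]$. Hence
\[
e^{x-y}\le1+(x-y)+(x-y)^2\le1+(1+q)x-(1-q)y.
\]

Now average over $g^t$. For $u\in S$ we have $\E_t\alpha_u\le\beta\mu_2W(u,S^c)$, and for $u\notin S$ we have $\E_t\alpha_u=\beta\mu_1W(u,S)$. Because $(1+q)(1-8q)\le(1-q)(1-4q)$,
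\[
\frac{1+q}{1-q}\,\mu_2\le\bar\mu\le(1-q)\mu_1.
\]
It follows that
\[
\E_tH(S_{t+1},A)\le H(S,A)\big(1+\beta\bar\mu\,\calE(S,A)\big).
\]

Next let $A$ move while $S$ stays fixed. Adding $v\in S\setminus A$ multiplies $H(S,A)$ by $1-q_v$. Deleting $u\in S\cap A$ divides it by $1-q_u$. Other moves leave it unchanged. Thus
\begin{equation}\label{eq:dualstep}
\big(\widetilde PH(S,\cdot)\big)(A)=H(S,A)\big(1+\beta\bar\mu\,\calE(A,S)\big).
\end{equation}
By \eqref{eq:sym} and \eqref{eq:cap}, we get $\E_tH(S_{t+1},A)\le(PH(S_t,\cdot))(A)$. Taking expectations gives $f_{t+1}\le Pf_t$, and the claim follows by induction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}

The random start gives $f_0(A)=\prod_{u\in A}(1-q_u/m)$. Define
\[
h(A):=H([n],A),\qquad\varphi(A):=f_0(A)\,\1\{A\ne\emptyset\}.
\]
Then $f_0\le h+\varphi$. When $|A|=K$ we have $h(A)\le f_0(A)\le e^{-\Delta K/(8\kappa m)}$, so the right side of \eqref{eq:cap} is at most $\zeta$ for $F=h$ and for $F=f_0$.

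Since $\calE(A,[n])=0$, equation \eqref{eq:dualstep} gives $\widetilde Ph=h$. Hence $Ph\le h+\zeta$.

For $1\le|A|\le K$, summing over the edges that leave $A$ gives
\[
\frac{\widetilde Pf_0(A)}{f_0(A)}
=1-\frac{\beta\bar\mu q}{m\,d_{\max}}\sum_{\substack{u\in A,\ v\notin A\\ \{u,v\}\in E(G)}}\Big(1-\frac{1-q_u}{1-q_u/m}\Big).
\]
Each summand is at least $q_u(1-1/m)\ge q/(2\kappa)$. We claim that there are at least $d_{\min}/K$ summands. If $d_{\min}\le K$, this holds because $G$ is connected and $A\ne[n]$. If $d_{\min}>K$, then
\[
e(A,A^c)\ge|A|(d_{\min}-|A|)\ge d_{\min}-1\ge d_{\min}/K.
\]
Finally, $\bar\mu\ge\mu_1/2$ implies $\bar\mu q^2\ge\Delta^2/128$. Altogether $\widetilde Pf_0(A)\le(1-\rho)f_0(A)$. Since $\varphi\le f_0$ and $P\varphi(\emptyset)=0$, we conclude that $P\varphi\le(1-\rho)\varphi+\zeta$.

Iterating the bounds on $Ph$ and $P\varphi$, and applying Lemma~\ref{lem:dual} with $A=\{u\}$, we find
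\[
1-q_u+q_u\Pr[u\notin S_t]=f_t(\{u\})\le(1-q_u)+e^{-\rho t}+2t\zeta.
\]
The lemma follows because $q_u\ge\Delta/(8\kappa)$. \qed

\subsection{Proof of Theorem~\ref{thm:random}}

Let $t_*:=\lceil32\kappa K_0^2/(\beta\Delta)\rceil=O(\sigma\kappa^5m^3\Delta^{-4}\log^3n)$, and apply Lemma~\ref{lem:local} with $K=K_0$. We have $\rho t_*\ge\Delta K_0/(8\kappa m)\ge8\log n$ and $\kappa/\Delta\le K_0<n$. Therefore
\[
\Pr[u\notin S_{t_*}]\le\frac{8\kappa}\Delta\Big(1+\frac{66\kappa^2K_0^3}{\Delta}\Big)n^{-8}=O(n^{-2}).
\]
A union bound over the agents gives $\Pr[\tau>t_*]=O(1/n)$.

For the regret, let constants depend on $m,\kappa,\sigma,\Delta$. For $t\le t_*$, apply Lemma~\ref{lem:local} with
\[
K:=\max\big\{2,\lceil K_0\sqrt{t/t_*}\,\rceil\big\}=\Theta\big(1+\sqrt{\beta t}\big),
\]
which is at most $K_0$. This gives $\E r_t\le\max_u\Pr[u\notin S_t]\le Ce^{-c\sqrt{\beta t}}$ for some constants $c,C>0$. These terms sum to $O(1/\beta)=O(\log n)$. For $t>t_*$ we have $\E r_t\le\Pr[\tau>t_*]=O(1/n)$. \qed

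\section{Details on Lower Bounds for Stationary Rewards}

\subsection{Proof of Proposition~\ref{prop:info}}

In instance $j\in[m]$, the rewards are independent with values in $\{0,\sigma\}$. Action $j$ has mean $\frac12$ and all others have mean $\frac12-\Delta$. Let $Q_j$ be the joint law of the first $T$ reward vectors and the algorithm's randomness. Let $E_j$ be the event $\sum_{t<T}p^t_j>T/2$. In instance $j$, both conclusions of the proposition hold outside $E_j$.

Suppose for contradiction that $Q_j(E_j)\ge1-\delta$ for all $j$. The events $E_j$ are disjoint, so some $j\ne1$ has $Q_1(E_j)\le\delta/(m-1)\le2\delta/m$. Put $L:=\log(m/\delta)\ge4\log2$. The data-processing inequality gives
\[
\mathrm{KL}(Q_j\|Q_1)\ge Q_j(E_j)\log\frac1{Q_1(E_j)}-\log2\ge\tfrac78(L-\log2)-\log2\ge\tfrac{13}{32}L.
\]
The two instances differ only at actions $1$ and $j$. With $a:=1/(2\sigma)$ and $a':=a-\Delta/\sigma\ge1/(4\sigma)$,
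\[
\mathrm{KL}(Q_j\|Q_1)=T(a-a')\log\frac{a(1-a')}{a'(1-a)}\le\frac{T(a-a')^2}{a'(1-a)}\le\frac{8T\Delta^2}\sigma\le\tfrac8{25}L.
\]
These bounds contradict each other. \qed

\subsection{Proof of Proposition~\ref{prop:range}}

Let $J_+$ and $J_-$ count the agents that join and leave action $1$ after round $t$. If $g^t_1=0$ then $J_+=0$. Bernoulli's inequality therefore gives
\[
4^{J_--J_+}\ge1-\tfrac34J_++3J_-\1\{g^t_1=0\}.
\]
By \eqref{eq:rates}, $\E_tJ_+=\beta B_t/2$ and $\E_t[J_-\1\{g^t_1=0\}]=\beta B_t/8$. The right side thus has mean $1$, and $4^{-X_t}$ is a submartingale. Hence
\[
4^{-n/m}\le\E4^{-X_t}\le\Pr[\tau>t]+4^{-n}
\]
for every $t$. Let $t\to\infty$ and use $n\ge n/m+1$. \qed

\subsection{Proof of Proposition~\ref{prop:rate}}

In both parts, an agent that samples its own action keeps it. This is immediate for $\adopt$. In part (ii), if it failed for some action and reward value, then consensus on that action would break with a fixed positive probability in every round, contrary to the hypothesis.

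For $g\in\{0,1\}^2$, let $\psi(g)\in[-1,1]$ be the probability that an agent on action $2$ switches after sampling action $1$, minus the probability that an agent on action $1$ switches after sampling action $2$. Writing $p=p^t_1$,
\begin{equation}\label{eq:two}
\E_t[p^{t+1}_1\mid g^t]=p\big(1+(1-p)\psi(g^t)\big).
\end{equation}
For $|x|\le1$ we have
\[
1+\frac x2-\sqrt{1+x}=\frac{x^2}{2(1+\sqrt{1+x})^2}\ge\frac{x^2}{12}.
\]
So Jensen's inequality gives, whenever $p\le3/4$,
\[
\E_t\sqrt{p^{t+1}_1}\le\sqrt p\,\Big(1+\frac{1-p}2\Big(\E\psi-\frac{\E\psi^2}{24}\Big)\Big).
\]
If $\E\psi\le\E\psi^2/24$, then $\sqrt{p^t_1}$ is a supermartingale until $p^t_1$ first exceeds $3/4$. Optional stopping then yields
\begin{equation}\label{eq:stuck}
\Pr[\,p^t_1>3/4\text{ for some }t\,]\le\sqrt{2/3}<0.82.
\end{equation}

In part (i), $\psi(g)=(g_1-g_2)/4$. Thus $\E\psi=1/800$ and $\E\psi^2/24=1/768$, and \eqref{eq:stuck} applies.

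In part (ii), let $\E'$ and $\E''$ refer to the two instances, and let $\eta:=\max_g|\psi(g)|$. By \eqref{eq:stuck} and its counterpart for action $2$, the hypothesis forces $\E'\psi>\E'\psi^2/24$ and $-\E''\psi>\E''\psi^2/24$. Every $g$ has probability at least $1/8$ in both instances, so
\[
2\Delta\eta\ge\Delta\big(\psi(1,0)-\psi(0,1)\big)=\E'\psi-\E''\psi>\frac{\eta^2}{96}.
\]
Hence $\eta<192\Delta$. On the instance $g^t=(1,0)$, equation \eqref{eq:two} gives $\E p^t_1\le\frac12+\frac{t\eta}4$. This is at most $\frac34$ for $t\le1/(192\Delta)$, and each such round contributes at least $\frac14$ to the regret. \qed

\section{Details on Adversarial Rewards}\label{sec:adv}

\subsection{Upper Bound}

Fix an action $j$. In this section $X_t:=np^t_j$, $U_t:=X_t+2$, and $r_t:=\mu^t_j-\langle p^t,\mu^t\rangle\in[-1,1]$. Given the history and $g^t$, agents join and leave action $j$ independently, and the expected numbers doing so are
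\[
\lambda_+=(n-X_t)\Big(\beta p^t_jg^t_j+\frac\gamma m\Big),\qquad
\lambda_-=X_t\Big(\beta\sum_{i\ne j}p^t_ig^t_i+\gamma\Big(1-\frac1m\Big)\Big).
\]
Let $z:=U_{t+1}/U_t-1$. Since $\gamma n/m=80\beta$,
\begin{equation}\label{eq:advmean}
\E_tz=\frac{\beta X_tr_t+80\beta-\gamma X_t}{U_t}\ge\beta r_t-\gamma+\frac{78\beta}{U_t}.
\end{equation}

We next bound the remainder. We have $\lambda_+\le\beta g^t_jU_t+80\beta$. Using $U_t\ge2$, $80\beta\le1/2$ and $\E_t(g^t_j)^2\le\sigma$, we get
\[
\E_t\lambda_+\le41\beta U_t,\qquad\E_t\lambda_+^2\le2\beta^2\sigma U_t^2+40\beta U_t.
\]
Since $\gamma\le\beta$, we also have $\lambda_-\le2\beta\sigma U_t\le U_t/4$, and
\[
\E_t\lambda_-\le2\beta U_t,\qquad\E_t\lambda_-^2\le4\beta^2\sigma U_t^2.
\]
Apply Lemma~\ref{lem:rem} with $b=k=2$ conditionally on $g^t$, and then average. This gives
\[
\E_t\Psi_2(z)\le\frac{149\beta}{U_t}+138\beta^2\sigma.
\]
The last term of \eqref{eq:advmean}, which comes from exploration, exceeds half of $149\beta/U_t$. So \eqref{eq:taylor} yields
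\[
\E_t\log\frac{U_{t+1}}{U_t}\ge\beta r_t-\gamma-69\beta^2\sigma.
\]
Take expectations, sum over $t<T$, and use $U_T/U_0\le(n+2)/(n/m+2)\le m$. Dividing by $\beta$ proves Theorem~\ref{thm:adv}(i).

For the upper bound in part (ii), note that $R(T)\le T$ always. This suffices when $n<80m$ or $T<\sigma\log m$. Otherwise, $\beta:=\frac1{160}\sqrt{(\log m)/(\sigma T)}$ is at most $1/(160\sigma)$, and part (i) gives the claim.

\subsection{Lower Bound}

Fix any algorithm. Proposition~\ref{prop:info} with $\delta=1/8$ and $\Delta=\min\{1/4,\sqrt{\sigma\log(8m)/(25T)}\}$ gives an instance with
\[
R(T)\ge\frac{\Delta T}{16}=\Omega\big(\min\{T,\sqrt{\sigma T\log m}\}\big).
\]

For the remaining term, we use that every $p^t_j$ is a multiple of $1/n$. Let $v$ be the probability vector with $\lfloor m/2\rfloor$ coordinates equal to $\frac1m+\frac1{2n}$, as many equal to $\frac1m-\frac1{2n}$, and one equal to $\frac1m$ if $m$ is odd. Since $m$ divides $n$, we always have $\|v-p^t\|_1\ge\lfloor m/2\rfloor/n$.

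The adversary plays $g^t_j:=\1\{v_j>p^t_j\}$. In every round,
\[
\langle v-p^t,g^t\rangle=\tfrac12\|v-p^t\|_1\ge\frac{m}{6n}.
\]
The best fixed action earns at least as much in expectation as the mixture $v$, so $R(T)\ge Tm/(6n)$. The larger of the two lower bounds has the order stated in Theorem~\ref{thm:adv}(ii). \qed

\end{document}
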